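# Accelerated Parallel Coordinate Descent at a Cubic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Shotgun (Luo, Haffner and Paiement, 2014) and its successors update $P$ of $d$ coordinates in parallel and converge at rate $O(1/t^2)$. Their speedup is linear only up to $P\approx d/\rho$, where $\rho$ is the spectral radius of the Gram matrix. We show that both limits can be passed when the solution $w^*$ has a small $L_1$ norm. Our method samples each coordinate according to its size in a mirror descent iterate. For a $\beta$-smooth loss on any normalized data matrix, its error after $k=tP/d\le d/P$ passes is $\tilde O(\beta\|w^*\|_1^2/k^3)$, with no dependence on $\rho$. Up to logarithmic factors, this is optimal among zero-respecting methods. The method handles $L_1$ regularization and keeps the cost per iteration of Shotgun. One of its two parameter settings also retains the guarantee of Accelerated Shotgun up to a constant.

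## 1 Introduction

Lasso and sparse logistic regression are instances of the problem

$$\min_{w\in\mathbb R^d}F(w)=f(w)+\lambda\|w\|_1,\qquad f(w)=\sum_{i=1}^n\ell(x_i^Tw,y_i),$$

where $\lambda\ge0$ and $\ell$ is convex and $\beta$-smooth in its first argument. Let $X$ be the matrix with rows $x_i^T$, scaled to have unit columns, and let $\rho\in[1,d]$ be the spectral radius of $X^TX$. An *iteration* evaluates at most $P$ partial derivatives of $f$ at one point, so $t$ iterations make $k=tP/d$ *passes*. We assume $d\ge2$ and start at the origin, which loses no generality when $\lambda=0$.

Luo, Haffner and Paiement [1] combined Shotgun [2] with accelerated coordinate descent [3, 4]. For $\lambda=0$ and the best step size, their main theorem reads

$$\mathbb E F(w_t)-F(w^*)\le\frac{2(1+\sigma)\beta d^2\|w^*\|_2^2}{P^2t^2},\qquad \sigma=\frac{(P-1)(\rho-1)}{d-1}.\tag{1}$$

One line of work extends such bounds to separable regularizers [5], arbitrary samplings [6] and importance sampling [7, 8]. On normalized data all coordinates have the same smoothness constant, so these importance samplings are uniform and again give (1). Adaptive sampling [9] and working sets [10] concentrate on the relevant coordinates, but we know of no bound for them that improves the exponent in (1).

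A second line exploits the $L_1$ norm of the solution, at the price of a full gradient per step. Acceleration in the $L_1$ geometry removes $\rho$ but keeps the exponent two [11, 12]. Ouyang [13] recently reached the exponent three for quadratics on the $L_1$ ball, and Loginov et al. [14] did so for general convex functions. Both pay a factor $\rho$ and solve expensive subproblems.

In this work we obtain the exponent three without the factor $\rho$, using ordinary coordinate steps. For $\lambda=0$, and up to logarithms, the guarantees compare as follows.

| Method | Error after $k$ passes |
|---|---|
| Accelerated parallel coordinate descent [1, 5, 6, 8] | $(1+\sigma)\beta\Vert w^*\Vert_2^2/k^2$ |
| Acceleration in the $L_1$ geometry [11, 12] | $\beta\Vert w^*\Vert_1^2/k^2$ |
| Steiner-point level method [14] | $\rho\beta\Vert w^*\Vert_1^2/k^3$ |
| This paper, for $k\le d/P$ | $\beta\Vert w^*\Vert_1^2/k^3$ |

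Theorem 2 gives the full bound, which covers larger $k$ and every $\lambda\ge0$, and recovers (1). Theorem 3 gives the matching lower bound.

The closest precedent for our approach is the ball acceleration of Carmon, Jambulapati, Jin and Sidford [15]. They minimize a maximum of $m$ smooth functions with $\tilde O(m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1})$ queries by reusing a sampling distribution while it remains stable. The dual of an $L_1$-constrained linear model contains such a maximum, and their bound is a dual counterpart of ours at $P=1$. Their method is sequential and would work on the dual variables. Ours is parallel and needs only partial derivatives of a general convex $f$. Methods that sample rows or entries of $X$, such as [16], use a different kind of access, and we do not compare running times with them.

We first build a sampling rule and a solver for proximal subproblems. We then place the solver in an accelerated mirror descent loop. A large gradient can change the sampling probabilities too quickly, in which case we shorten the step. Each shortened step is paid for by a greedy coordinate update, so few steps are shortened.

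## 2 Sampling: Following the Iterate

In this section we fix a point $z$, derive a sampling from it, and use the sampling to take a proximal step. All we need of $f$ is that it is convex and differentiable, with

$$f(w+h)\le f(w)+\nabla f(w)^Th+\tfrac\beta2\|Xh\|_2^2\quad\text{for all }w,h.\tag{2}$$

Throughout, $\rho$ may be replaced by any upper bound on it that is at most $d$.

Put $\omega_0=d^2/P^2+2\rho d/P$. We use two choices of constants.

- **Option 1:** $\omega=\omega_0$ and $\nu=2\rho$.
- **Option 2:** $\omega=\max\{\omega_0,16d\}$ and $\nu=0$.

For a scale $\delta>0$, define an even function $\varphi$ by

$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(s)=\max\Big\{\nu,\frac{\omega}{1+|s|/\delta}\Big\}.$$

For $\nu=0$ this is a signed entropy of the kind used in [17, 18]. The map $\varphi'$ is an odd increasing bijection of $\mathbb R$. Let

$$\phi(z)=\sum_j\varphi(z_j),\qquad B(x,z)=\phi(x)-\phi(z)-\nabla\phi(z)^T(x-z).$$

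The point $z$ determines probabilities and a diagonal matrix $D$:

$$p_j=\min\Big\{1,\frac Pd\Big(1+\frac{|z_j|}\delta\Big)\Big\},\qquad D_j=\varphi''(z_j).$$

Write $\|h\|_D^2=\sum_jD_jh_j^2$ and $\|g\|_*^2=\sum_jg_j^2/D_j$. The random set $S$ contains each $j$ independently with probability $p_j$, and $h_S$ is $h$ with the entries outside $S$ set to zero. Call $z$ *admissible* if $\|z\|_1\le7d\delta$.

**Lemma 1.**

(a) *If $|\varphi'(z_j')|\le|\varphi'(z_j)|+\omega\delta/2$ for all $j$, then $B(z',z)\ge\frac14\|z'-z\|_D^2$.*

(b) *If $\phi(x)$ and $B(x,z)$ are both at most $d\omega\delta^2$ for some $x$, then $z$ is admissible.*

*Proof.* (a) If $|z_j'|>|z_j|$, integrating $\varphi''(s)\ge\omega/(1+|s|/\delta)$ gives

$$\omega\delta\ln\frac{\delta+|z'_j|}{\delta+|z_j|}\le|\varphi'(z_j')|-|\varphi'(z_j)|\le\frac{\omega\delta}2 .$$

So in all cases, every $s$ between $z_j$ and $z_j'$ has $\delta+|s|\le2(\delta+|z_j|)$, and hence $\varphi''(s)\ge D_j/2$. Taylor's formula gives the claim.

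(b) Let $b_j=\delta+\max\{|x_j|,|z_j|\}$. Taylor's formula gives $B(x,z)\ge\frac{\omega\delta}2\sum_j(x_j-z_j)^2/b_j$. By Cauchy–Schwarz,

$$\|x-z\|_1^2\le 2d\delta\sum_jb_j .$$

Since $B(x,0)=\phi(x)$, the same argument applies with $0$ in place of $z$. It gives $\|x\|_1^2\le2d\delta(d\delta+\|x\|_1)$, so $\|x\|_1\le3d\delta$. For the given $z$ we then have $\sum_jb_j\le4d\delta+\|x-z\|_1$, which forces $\|x-z\|_1\le4d\delta$. ∎

**Lemma 2.** *If $z$ is admissible, then $\mathbb E|S|\le8P$ and, for every $h$,*

$$\|Xh\|_2^2\le\|h\|_D^2,\qquad\mathbb E\|Xh_S\|_2^2\le\sum_jp_j^3D_jh_j^2 .$$

*Proof.* Admissibility means $\sum_j(1+|z_j|/\delta)\le8d$, which bounds $\mathbb E|S|$. Let $C=\{j:p_j=1\}$ and let $U$ be its complement. We have

$$2\|Xh_C\|_2^2\le\sum_{j\in C}D_jh_j^2.$$

Under Option 1 this holds because $D_j\ge2\rho$. Under Option 2 it follows from $\|Xh_C\|_2\le\|h_C\|_1$, Cauchy–Schwarz and $\sum_j1/D_j\le8d/\omega\le1/2$.

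For $j\in U$,

$$D_j\ge\frac{\omega_0P}{dp_j}=\frac{d/P+2\rho}{p_j}\ge\frac1{p_j^2}+\frac{2\rho}{p_j}.$$

The two claims now follow from $\|Xh\|_2^2\le2\|Xh_C\|_2^2+2\rho\|h_U\|_2^2$ and

$$\mathbb E\|Xh_S\|_2^2=\|X\,\mathbb Eh_S\|_2^2+\sum_jp_j(1-p_j)h_j^2\le2\|Xh_C\|_2^2+\sum_{j\in U}(2\rho p_j^2+p_j)h_j^2.\qquad∎$$

We use two operations on a function $H=f+\Psi$, where $\Psi$ is convex, finite and separable.

The first is the accelerated method ALPHA of Qu and Richtárik. Each of its steps draws a set $S$ and evaluates the partial derivatives indexed by $S$ at one point. Suppose that for all $x,h$,

$$\mathbb Ef(x+h_S)\le f(x)+\sum_jp_j\big(\nabla_jf(x)h_j+\tfrac12v_jh_j^2\big).$$

Then by [6, Theorem 6.2], for any initial parameter $0<\theta_0\le\min_jp_j$ and any minimizer $x^*$ of $H$, the iterate after $\tau\ge1$ steps satisfies

$$\mathbb EH(x_\tau)-H(x^*)\le\frac{4(1-\theta_0)(H(x_0)-H(x^*))+2\theta_0^2\sum_jv_jp_j^{-2}(x_{0,j}-x_j^*)^2}{((\tau-1)\theta_0+2)^2}.$$

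By (2) and Lemma 2, we may take $v_j=\beta p_j^2D_j$ and $\theta_0=P/d$. If $H$ is $\alpha$-strongly convex in $\|\cdot\|_D$, the right side is at most $4\tau^{-2}(d^2/P^2+\beta/\alpha)(H(x_0)-H(x^*))$. Let $\mathrm{Reduce}(H,\alpha,x_0)$ be the result of $\lceil100(d/P+\sqrt{\beta/\alpha})\rceil$ steps. Its expected gap $H-\min H$ is at most $\eta=1/2500$ times the gap of $x_0$.

The second operation is a proximal gradient step,

$$x^+=\mathrm{Step}(H,x)=\arg\min_{x'}\Big\{\nabla f(x)^Tx'+\tfrac\beta2\|x'-x\|_D^2+\Psi(x')\Big\}.$$

By Lemma 2, $f$ is $\beta$-smooth in $\|\cdot\|_D$. Hence the usual inequality

$$H(x^+)+\tfrac\beta2\|x'-x^+\|_D^2\le H(x')+\tfrac\beta2\|x'-x\|_D^2\tag{3}$$

holds for all $x'$, and the optimality condition gives

$$e:=\nabla f(x^+)-\nabla f(x)-\beta D(x^+-x)\in\partial H(x^+),\qquad\|e\|_*\le2\beta\|x^+-x\|_D.\tag{4}$$

Let $\Lambda=2\ln(1+d)$, and let $r=2^J$ be the least power of two with $r\ge\Lambda d/P$. Put $\mu=\beta/r^2$ and $\mu_i=4^i\mu$, so that $\mu_J=\beta$. Algorithm 1 first lowers the regularization, as in [19], and then accumulates it to make the gradient small, as in [20, 21]. It ends with the relative error test of Monteiro and Svaiter [22].

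> **Algorithm 1: Certified Proximal Step**
>
> **Input:** an admissible $z$ and points $c,u$.
>
> Let $\tilde F=f+\lambda\|\cdot-c\|_1$ and $G_i=\tilde F+\frac{\mu_i}2\|\cdot-u\|_D^2$.
>
> 1. Set $x=\mathrm{Step}(G_J,u)$. For $i=J,\dots,0$, replace $x$ by $\mathrm{Reduce}(G_i,\mu_i,x)$.
> 2. Set $y_0=x$ and $H_0=G_0$. For $i=1,\dots,J$, set $H_i=H_{i-1}+\frac{\mu_i}2\|\cdot-y_{i-1}\|_D^2$ and $y_i=\mathrm{Reduce}(H_i,\mu_i,y_{i-1})$.
> 3. Set $y=y_{J+1}=\mathrm{Step}(H_J,y_J)$, and let $e$ be its subgradient from (4). Set $\xi=e-\sum_{i=1}^J\mu_iD(y-y_{i-1})$.
> 4. If $\|\xi\|_*\le\mu\|y-u\|_D$, return $y$. Otherwise start again with fresh randomness.

**Theorem 1.** *Algorithm 1 uses $O(r)$ iterations in expectation. At its output $y$ there is a subgradient $g\in\partial\tilde F(y)$ with*

$$g^T(u-y)\ge\frac{\|g\|_*^2}{2\mu}.\tag{5}$$

*Proof.* By construction $\xi\in\partial G_0(y)$, so $g=\xi-\mu D(y-u)$ lies in $\partial\tilde F(y)$. Squaring the test in line 4 gives (5).

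We next show that each attempt passes the test with probability at least $1/2$. Let $x_i^*$ minimize $G_i$, and let $R=\|x_0^*-u\|_D$. Stronger regularization moves the minimizer closer to $u$, so $\|x_i^*-u\|_D\le R$ for all $i$.

In line 1, let $\varepsilon_i$ be the expected $G_i$-gap before the call at level $i$. By (3), $\varepsilon_J\le\mu_JR^2/2$. Since $G_{i-1}\le G_i$ and $\min G_{i-1}\ge\min G_i-\frac32\mu_{i-1}R^2$, we have

$$\varepsilon_{i-1}\le\eta\varepsilon_i+\tfrac32\mu_{i-1}R^2.$$

By induction, $\varepsilon_i\le2\mu_iR^2$ for every $i$.

In line 2, let $\Delta_i=H_i(y_i)-\min H_i$. The $H_i$-gap of $y_{i-1}$ is at most $\Delta_{i-1}$, because $H_i\ge H_{i-1}$ with equality at $y_{i-1}$. Therefore

$$\mathbb E\Delta_i\le2\eta^{i+1}\mu R^2\qquad(0\le i\le J).$$

For $1\le i\le J$, strong convexity gives

$$\|y_i-y_{i-1}\|_D\le\sqrt{2\Delta_i/\mu_i}+\sqrt{2\Delta_{i-1}/\mu_i}.$$

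Inequality (3) with $x'=y_J$ gives $\|y_{J+1}-y_J\|_D\le2\sqrt{2\Delta_J/\mu_{J+1}}$. By Jensen's inequality, for $1\le i\le J+1$,

$$\mu_i\,\mathbb E\|y_i-y_{i-1}\|_D\le4\mu R(4\eta)^{i/2}=4\mu R\cdot25^{-i}.$$

Write each $y-y_{i-1}$ in line 3 as a sum of consecutive differences. Using (4) and $\sum_{l\le i}\mu_l\le\frac43\mu_i$, we obtain

$$\mathbb E\|\xi\|_*\le\frac43\sum_{i=1}^{J+1}\mu_i\,\mathbb E\|y_i-y_{i-1}\|_D\le\frac29\mu R.$$

Thus $\|\xi\|_*\le\mu R/2$ with probability at least $1/2$. On that event, $\mu$-strong convexity of $G_0$ gives $\|y-x_0^*\|_D\le R/2$. Hence $\|y-u\|_D\ge R/2$, and the test is passed.

An attempt uses three full gradients and $O\big(\sum_{i=0}^J(d/P+r2^{-i})\big)$ steps of ALPHA. This is $O(r)$ steps, since $J=O(\Lambda)$. A full gradient takes $\lceil d/P\rceil$ iterations. A step takes $\lceil|S|/P\rceil$ iterations, which is at most $9$ in expectation by Lemma 2. The attempts are independent and identically distributed, so Wald's identity completes the proof. ∎

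## 3 Coordinate Descent: Reweighted Shotgun

We now let $z$ move. The outer loop of Algorithm 2 is a contracting proximal method [23] that couples a greedy step with a mirror step, as in [11, 24]. The factor $\gamma$ is the momentum damping of Carmon et al. [25]. Here it keeps the sampling probabilities from growing too fast. We write $\mathcal P_b(w)_j=\operatorname{sign}(w_j)\max\{|w_j|-b,0\}$ for shrinkage.

> **Algorithm 2: Reweighted Shotgun**
>
> **Input:** number of parallel updates $P$, budget $t$, accuracy $\epsilon>0$, and Option 1 or 2.
>
> Set $V=\epsilon t^2/\beta$, $\;Q=\max\{\omega/d,\,4r^3/t\}$, $\;\delta=\sqrt{VQ}/\omega$ and $N=\lceil t/r\rceil$.
>
> Initialize $w=z=0$ and $A=0$. Run the following stage $4N$ times, then return $w$.
>
> 1. If $z$ is not admissible, return $w$.
> 2. Let $a>0$ solve $2\mu a^2=A+a$. Run Algorithm 1 with $z$, $\;c=\frac{Aw}{A+a}$ and $u=\frac{Aw+az}{A+a}$ to get $y$.
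> 3. Choose $j$ maximizing $|\nabla_jf(y)|$, and set $\zeta=\max\{|\nabla_jf(y)|-\lambda,0\}$. Obtain $y^+$ by subtracting $\frac\zeta\beta\operatorname{sign}\nabla_jf(y)$ from coordinate $j$ of $y$.
> 4. Set $\gamma=\min\{1,\omega\delta/(2a\zeta)\}$, with $\gamma=1$ if $\zeta=0$.
> 5. Replace $(A,w,z)$ by $(A',w',z')$, where
>
> $$A'=A+\gamma a,\qquad w'=\frac{(1-\gamma)Aw+\gamma(A+a)y^+}{A'},$$
>
> $$\nabla\phi(z')=\mathcal P_{\gamma a\lambda}\big(\nabla\phi(z)-\gamma a\nabla f(y)\big).$$

The following theorem is our main result.

**Theorem 2.** *Let $w^*$ minimize $F$, and let $\lambda\ge0$, $1\le P\le d$ and $t\ge\Lambda d/P$. Algorithm 2 uses $O(t)$ iterations in expectation, with an absolute constant. Its output satisfies $F(w)-F(w^*)\le\epsilon$ with probability one whenever*

$$\epsilon\ge\beta\Lambda^2\|w^*\|_1^2\left(\frac{32\Lambda^3d^3}{P^3t^3}+\frac{3(1+\sigma)d}{P^2t^2}\right)+\frac{\beta\,\Gamma}{t^2},\tag{6}$$

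*where $\Gamma=2\rho\|w^*\|_2^2$ under Option 1 and $\Gamma=16\Lambda^2\|w^*\|_1^2$ under Option 2. Under Option 1, the same conclusion also holds whenever*

$$\epsilon\ge\frac{2(1+\sigma)\beta d^2\|w^*\|_2^2}{P^2t^2}.\tag{7}$$

*Proof.* Algorithm 1 is called only at admissible points. By Theorem 1, the expected number of iterations is $O(Nr)$, and $Nr\le t+r\le3t$. To bound the error we follow the nonnegative potential

$$\Phi=A\big(F(w)-F(w^*)\big)+B(w^*,z).$$

*The initial potential.* We claim that $\phi(w^*)\le V$. The identity

$$1+\sigma-\frac{\rho P}d=\frac{(d-P)(d-\rho)}{d(d-1)}\ge0$$

shows that $\omega_0\le3(1+\sigma)d^2/P^2$. Under Option 1 we have $\varphi''\le\omega_0$, so (7) gives $\phi(w^*)\le\omega_0\|w^*\|_2^2/2\le V$.

Now assume (6). Since $r\le2\Lambda d/P$, under either option it implies

$$V\ge\Lambda^2Q\|w^*\|_1^2\qquad\text{and}\qquad V\ge\nu\|w^*\|_2^2 .$$

In particular $\|w^*\|_1\le\sqrt{V/Q}=\omega\delta/Q\le d\delta$, so $\ln(1+|w_j^*|/\delta)\le\Lambda/2$ for all $j$. Integrating $\varphi''$ twice gives $\varphi(s)\le\nu s^2/2+\omega\delta|s|\ln(1+|s|/\delta)$. Therefore

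$$\phi(w^*)\le\frac\nu2\|w^*\|_2^2+\frac\Lambda2\sqrt{VQ}\,\|w^*\|_1\le V.$$

*One stage.* Suppose $z$ is admissible. Define $x$ by $(A+a)y=Aw+ax$, and let

$$m(x')=\nabla f(y)^Tx'+\lambda\|x'\|_1 .$$

Apply convexity of $f$ at $y$ to the points $w$ and $w^*$, with weights $A$ and $a$. Adding $\lambda$ times the inequality $(A+a)\|y\|_1\le A\|w\|_1+a\|x\|_1$ gives

$$(A+a)F(y)\le AF(w)+aF(w^*)+a\big(m(x)-m(w^*)\big).$$

The columns of $X$ have unit norm, so by (2) the greedy step satisfies

$$F(y^+)\le F(y)-\frac\zeta\beta\big(|\nabla_jf(y)|-\lambda\big)+\frac{\zeta^2}{2\beta}=F(y)-\frac{\zeta^2}{2\beta}.$$

The point $w'$ is a convex combination of $w$ and $y^+$, and $(A+a)/(2\beta)=a^2/r^2$. The last two displays thus give

$$A'\big(F(w')-F(w^*)\big)\le A\big(F(w)-F(w^*)\big)+\gamma a\big(m(x)-m(w^*)\big)-\frac{\gamma a^2\zeta^2}{r^2}.\tag{8}$$

We split $m(x)-m(w^*)$ at $z'$. Since $\varphi'$ preserves signs, the update of $z$ is the optimality condition for minimizing $\gamma a\,m(\cdot)+B(\cdot,z)$. The three-point inequality for this minimization is

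$$\gamma a\big(m(z')-m(w^*)\big)\le B(w^*,z)-B(w^*,z')-B(z',z).\tag{9}$$

For the other part, take $g$ from Theorem 1. The vector $y-c$ is a positive multiple of $x$, so $g\in\partial m(x)$. Moreover $a(z-x)=(A+a)(u-y)$, so (5) becomes $ag^T(z-x)\ge a^2\|g\|_*^2$. Hence

$$a\big(m(x)-m(z')\big)\le ag^T(x-z)+ag^T(z-z')\le-a^2\|g\|_*^2+a\|g\|_*\|z-z'\|_D\le\tfrac14\|z-z'\|_D^2 .$$

By the shrinkage formula and the choice of $\gamma$, every coordinate $i$ satisfies

$$|\varphi'(z_i')|\le|\varphi'(z_i)|+\gamma a\zeta\le|\varphi'(z_i)|+\omega\delta/2 .$$

Lemma 1(a) and $\gamma\le1$ now give

$$\gamma a\big(m(x)-m(z')\big)\le B(z',z).\tag{10}$$

Combining (8), (9) and (10), we arrive at

$$\Phi'\le\Phi-\gamma a^2\zeta^2/r^2 .\tag{11}$$

*Counting the stages.* By (11), the potential never exceeds $V$. Also $V\le d\omega\delta^2$, because $Q\ge\omega/d$. By Lemma 1(b) and induction, every $z$ is admissible, so all $4N$ stages are run.

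In a stage with $\gamma<1$, the potential drops by at least

$$\frac{(\gamma a\zeta)^2}{r^2}=\frac{\omega^2\delta^2}{4r^2}=\frac{VQ}{4r^2}\ge\frac{Vr}t\ge\frac VN .$$

There are therefore at most $N$ such stages, and at least $3N$ stages have $\gamma=1$. In each of the latter,

$$\sqrt{A'}-\sqrt A\ge\frac a{2\sqrt{A+a}}=\frac1{\sqrt{8\mu}}.$$

Since $A$ never decreases, its final value is at least $9N^2/(8\mu)\ge t^2/\beta$. We conclude that $F(w)-F(w^*)\le V/A\le\epsilon$. ∎

We now compare Theorem 2 with (1). The right side of (7) is exactly the bound of Accelerated Shotgun. So after $O(\log d)$ passes, Option 1 matches that guarantee up to a constant on every problem.

Condition (6) is the improvement. Suppose $w^*$ has $s$ nonzero entries, so that $\|w^*\|_1^2\le s\|w^*\|_2^2$. Up to logarithms, the first term of (6) is smaller than (1) by a factor $(1+\sigma)k/s$, and the second by a factor $d/s$. The third is the error bound of FISTA [26] (Option 1), or of acceleration in the $L_1$ geometry (Option 2), after $t$ *full* gradients.

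To see the role of $P$, put $K=\beta\|w^*\|_1^2/\epsilon$ and assume $K\ge1$. Option 2 reaches accuracy $\epsilon$ in

$$T_\epsilon=O\left(\Lambda^{5/3}\frac dPK^{1/3}+\Lambda\Big(\frac{\sqrt{(1+\sigma)d}}P+1\Big)\sqrt K\right)$$

expected iterations. Since $1+\sigma\le P$, the second term is $O(\Lambda\sqrt{dK/P})$. Consequently, for every data matrix,

$$T_\epsilon=O\Big(\frac dPK^{1/3}\log^{5/3}d\Big)\qquad\text{whenever }P\le d/K^{1/3}.\tag{12}$$

The speedup is linear throughout this range, whereas (1) gives a linear speedup only for $P=O(d/\rho)$. For example, if $s=O(1)$ and $\rho=\Theta(d)$, then (1) requires order $d\sqrt{K/P}$ iterations, while (12) requires $\tilde O(dK^{1/3}/P)$.

Bound (12) holds even if the algorithm is run with $d$ in place of $\rho$. No norm of $w^*$ is needed either: if $t$ is doubled repeatedly, an $\epsilon$-accurate output appears within $O(T_\epsilon)$ expected iterations.

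**Optimality.** Consider randomized methods that access $f$ only through partial derivatives. Following [27], call such a method *zero-respecting* if its query points and its output are supported on coordinates for which it has already observed a nonzero partial derivative. It may choose coordinates adaptively in any way.

This class contains FISTA, Accelerated Shotgun and greedy coordinate descent. It also contains Algorithm 2: while all observed derivatives in a coordinate are zero, every update leaves that coordinate at zero. The next proof hides Nesterov's tridiagonal quadratic among random coordinates, in the manner of [15].

**Theorem 3.** *Let $R>0$ and $1\le k=tP/d\le d/34$. For every zero-respecting method there is a least squares problem satisfying (2), with $\lambda=0$, $\rho\le2$ and $\|w^*\|_1\le R$, on which the following holds with probability at least $1/2$. Any point $w$ that the method outputs within $t$ iterations has*

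$$F(w)-F(w^*)\ge\frac{\beta R^2}{40000\,k^3}.$$

*Proof.* Let $M=\lceil16k\rceil$, so that $M\le17k\le d/2$. Draw distinct indices $j_1,\dots,j_{2M-1}$ uniformly at random. With the conventions $w_{j_0}=R/M$ and $w_{j_{2M}}=0$, define

$$f(w)=\frac\beta4\sum_{i=0}^{2M-1}(w_{j_i}-w_{j_{i+1}})^2+\frac\beta2\sum_{j\notin\{j_1,\dots,j_{2M-1}\}}w_j^2 .$$

The Hessian has diagonal $\beta$ and norm at most $2\beta$. The minimizer has $w^*_{j_i}=\frac RM(1-\frac i{2M})$ and is zero elsewhere. Thus $\|w^*\|_1\le R$ and $f(w^*)=\beta R^2/(8M^3)$. If $w_{j_M}=0$, the first $M$ differences sum to $R/M$, and so

$$f(w)-f(w^*)\ge\frac{\beta R^2}{4M^3}-\frac{\beta R^2}{8M^3}\ge\frac{\beta R^2}{40000\,k^3}.$$

List the queries in order. Put $T_0=0$, and let $T_i$ be the position of the first query after $T_{i-1}$ that asks for coordinate $j_i$, or $\infty$ if there is none. By induction, all query points up to position $T_i$ are supported on $\{j_1,\dots,j_{i-1}\}$. Indeed, at such points the gradient vanishes outside $\{j_1,\dots,j_i\}$. Its entries on $j_1,\dots,j_{i-1}$ do not depend on the later indices.

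Condition on the randomness of the method and on $j_1,\dots,j_{i-1}$. After $T_{i-1}$, the method follows a fixed list of queries until it hits $j_i$. For $i\le M$, the index $j_i$ is uniform over at least $d/2$ values. So the event that $T_i$ is finite and $T_i-T_{i-1}\le d/8$ has probability at most $1/4$.

In $t$ iterations there are at most $kd\le Md/16$ queries. If $T_M$ is among them, at least $M/2$ of these $M$ events occur. By Markov's inequality, this has probability at most $1/2$. Otherwise the output has $w_{j_M}=0$. Averaging over the indices gives one fixed instance. ∎

For $K$ above an absolute constant, Theorem 3 shows that (12) is optimal among zero-respecting methods, up to the factor $\log^{5/3}d$. We do not determine the optimal complexity for $P>d/K^{1/3}$. When $P$ is close to $d$ and $\rho$ is small, the method of [14] can use fewer iterations than ours, although its iterations are far more expensive.

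**Efficient Implementation.** For the linear models of Section 1, Algorithm 2 takes $O(nPt)$ expected operations, the same order as $t$ iterations of Shotgun.

1) The change of variables in [4, 5] and [6, Section 5] lets a step of ALPHA run in $O(n(1+|S|))$ time. The quadratics in Algorithm 1 merge into one diagonal quadratic, so each coordinate update is a shrinkage.

2) The set $S$ can be drawn in $O(P)$ expected time. At most $16P$ coordinates have $p_j>1/2$, and we flip their coins directly. For the others, put $q_j=-\ln(1-p_j)\le2p_j$. Draw a Poisson number of indices, with mean $\sum_jq_j$, from an alias table with weights $q_j$, and keep the distinct ones.

3) Full gradients, mirror steps and the setup of a call to Reduce cost $O(nd)$ each. These costs are absorbed, because every call to Reduce has at least $d/P$ steps.
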